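# Confidence sandwiches for the latent correlation of transformed Gaussian random fields, without mixing conditions

Claude

*Autonomous unpublished manuscript*

**Summary.** A random field $X=g(Z)$ is observed once, at independent uniform points of a cube in $\mathbb R^d$. Here $Z$ is stationary and Gaussian with an unknown, continuous, nonconstant correlation function, and $g$ is unknown and strictly increasing. We construct a simultaneous confidence band, over a ball of lags, for the correlation function of $Z$ corrected for the regional mean. Its coverage is at least nominal in finite samples, with no assumption of mixing, ergodicity or smoothness. Its width is of locally minimax order, apart from remainders that are negligible when the design is dense and the dependence is not extreme. Suppose that the spectral density is square-integrable with a logarithmic weight, and that the design and bandwidth satisfy rate conditions. Then the band is asymptotically as narrow as the constant-width band about the sample correlogram that would be used if $Z$ were observed throughout the cube and the limit distribution were known. The correction for the mean cannot be dropped.

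*Mathematics Subject Classification:* 62G15, 62M40, 60G60

## 1 Introduction

A confidence sandwich is a pair of surfaces, computed from one realization of a random field, that enclose its covariance function with prescribed probability. Hall and Patil (1994) asked for a sandwich that would be nonparametric in the marginal distribution and in both long-range and short-range dependence. They proposed to model the field as $X=g(Z)$ with $Z$ Gaussian, replace the data by normal scores, fit a covariance function to the scores, and simulate. They analysed the estimator required by this scheme, under mixing, moment and smoothness conditions, but not the coverage of the sandwich.

A bootstrap theorem under those conditions would answer only part of their question, since the strength of dependence would be assumed rather than learnt. One might expect such assumptions to be unavoidable. Long-run variances admit no useful confidence sets over unrestricted classes of processes (Pötscher 2002), and confidence bands for curves cannot in general adapt to smoothness (Low 1997; Genovese and Wasserman 2008).

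We show that in Hall and Patil's model, with uniform random design, neither obstacle arises. Let $r$ be the correlation function of $Z$, and let $r_\lambda$ be its version corrected for the mean over the sampling cube, which has side $\lambda$. We construct a single sandwich for $r_\lambda$ with three properties.

(i) Its coverage is at least $1-\alpha$ in finite samples, for every continuous $r\not\equiv1$ and every strictly increasing $g$.

(ii) Its width adapts to the dependence. Apart from explicit remainders, it is bounded by a quantity that no valid band can improve in order of magnitude, in a local minimax sense.

(iii) Under a weighted square-integrability condition on the spectrum, and for sufficiently dense designs, it attains the asymptotic constant of the band based on a complete record of $Z$ and a known limit law.

In case (iii), therefore, protection against all other forms of dependence and all marginal distributions costs nothing to first order.

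The starting point is that a nonnegative Gaussian quadratic form is rarely much smaller than its mean. Strong dependence in $Z$ must therefore show itself in the $L^2$ norm of the sample correlogram, taken over all lags, including the noisy tail that is usually discarded. However, only the ranks of $Z$ are available. Normal scores are close to $Z$ when the dependence is moderate, and that is the very property to be established. We break this circle with two crude bounds, valid for every field, which use the fact that $Z$ and $X$ have the same level sets. Property (iii) rests on a rigidity argument: every spectrum that survives our tests is close to the true one in a weighted $L^2$ norm.

The results have limits. The design is uniform on a cube, and there is no measurement error. No valid sandwich for $r$ itself can be narrow for all $g$, and our sandwich for the covariance of $X$ requires prior bounds on $g$ and on the variance of the regional mean. We give no efficient algorithm for the sandwich. A closed-form version has properties (i) and (ii), but its constants are large and we do not evaluate them.

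Section 2 defines the sandwich and establishes its coverage. Section 3 states the results on width, and Sect. 4 contains their proofs.

Our estimator is a version of the kernel estimator of Hall, Fisher and Hoffmann (1994) and Hall and Patil (1994). Simultaneous inference for autocovariances of time series has been developed by Xiao and Wu (2011), Zhang, Paparoditis and Politis (2021) and Hassler, Pohle and Zahn (2025). Resampling under long memory is treated by Bai and Taqqu (2017) and Zhai, Kolar and Wu (2026). All these methods are justified in large samples, under restrictions on the dependence. Hannan (1976) identified the role of a square-integrable spectrum. For independent observations the efficiency of normal scores is due to Klaassen and Wellner (1997), and Zhao (2026) compares scores with latent variables through a matching distance, as we do. Our Hermite expansion of the empirical distribution follows Dehling and Taqqu (1989). The small-ball bound is an elementary case of the inequalities of Carbery and Wright (2001). Calibration by simulation under each surviving candidate is in the spirit of Berger and Boos (1994) and Dufour (2006).

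## 2 Sandwich and its basic properties

Let $\mathscr R$ be the class of continuous correlation functions on $\mathbb R^d$, other than the constant 1. Let $Z$ be a measurable stationary Gaussian field with mean 0, variance 1 and correlation $r\in\mathscr R$. Let $X=g(Z)$, with $g$ strictly increasing. We observe $X$ at points $t_1,\dots,t_n$, which are independent, uniform on $D=[0,\lambda]^d$, and independent of $Z$. Probabilities refer to the field and the design jointly. Throughout, $h$ is a bandwidth, $L=\log n$, and
$$n\ge3,\qquad \lambda\ge2,\qquad 0<h\le1,\qquad (\lambda/h)^d\le n^2 .$$
Units are chosen so that the lags of interest are $|t|\le1$.

Write $\bar Z$ for the average of $Z$ over $D$, and $v=\operatorname{var}\bar Z<1$. Our target is
$$r_\lambda(t)=\{r(t)-v\}/(1-v).\tag{2.1}$$
Thus $1-r_\lambda$ is the semivariogram divided by the dispersion variance of Matheron (1971). Adding an independent Gaussian constant to $Z$ and rescaling changes $r$, but changes neither $r_\lambda$ nor the ranks. If $r\in L^2$, then $r_\lambda-r=o(\lambda^{-d/2})$ uniformly.

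Let $K_0$ be a smooth symmetric probability density supported in $\{|t|\le\frac12\}$. Put $K=K_0*K_0$ and $K_h=h^{-d}K(\cdot/h)$. Let $R_j$ be the rank of $X(t_j)$, and let $Y_j=\Phi^{-1}\{R_j/(n+1)\}$. Define
$$\hat A(t)=\frac{\lambda^d}{n(n-1)}\sum_{j\ne l}K_h(t-t_j+t_l)Y_jY_l,\qquad \hat r=\hat A/w,\tag{2.2}$$
where $w(t)=\prod_k(1-|t^{(k)}|/\lambda)_+$, and $\hat r$ is used only for $|t|\le1$. The discrepancy between the data and a candidate $r$ is
$$T(r)=\sup_{|t|\le1}|\hat r(t)-r_\lambda(t)|+\int(\hat A-wr_\lambda)^2e^{-|t|}\,dt .$$

Write $|\cdot|_p$ for Lebesgue $L^p$ norms, and put
$$\hat\psi(\theta)=(2\pi)^{-d}\int\cos(\theta^Tt)\hat A(t)\,dt,\qquad \omega(\theta)=\log^3\{e+\min(|\theta|,h^{-1})\}.$$
We use three further statistics:
$$S=\lambda^{-d/2}|\omega\hat\psi|_2,\qquad B=|1-\hat A(0)|,$$
$$M=\max_{k\le n}\ \sup_{|\theta|\le1/h}\Big|n^{-1}\sum_j\{1(R_j\le k)-k/n\}e^{i\theta^Tt_j}\Big|.$$
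They measure, respectively, total dependence, roughness at scale $h$, and periodicity of the level sets. Their joint law with $T(r)$, denoted by $P_r$, does not depend on $g$ and can be simulated.

Fix $0<\alpha<1$. The $p$-quantile of $U$ is $\inf\{x:P(U\le x)\ge p\}$. Let $s(r)$ be the $\alpha/4$-quantile of $S$ under $P_r$, and put
$$\beta(r)=\inf\big[\beta>0:P_r\{S<(1-\beta)s(r)\}\le\beta\big],\qquad S_r=\{1-\beta(r)\}s(r).$$
Taking one-sided limits in this definition gives
$$\beta(r)\le\alpha/4,\qquad P_r(S<S_r)\le\beta(r)\le P_r(S\le S_r).\tag{2.3}$$
The purpose of this choice is that $\beta(r)$ is small whenever $S$ is concentrated.

Let $\alpha_n=\alpha/(8L)$, and let $B_r$ and $M_r$ be the $\alpha_n$-quantiles of $B$ and $M$ under $P_r$. Let $q(r)$ be the quantile of $T(r)$ of order $1-\alpha+\beta(r)+2\alpha_n$. We say that $r\in\mathscr R$ is *retained* if
$$T(r)\le q(r),\qquad S\ge S_r,\qquad B\ge B_r,\qquad M\ge M_r.\tag{2.4}$$
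The last three tests remove candidates that would have produced more visible dependence or roughness than the data show.

The *sandwich* is the region between the lower and upper envelopes, on $|t|\le1$, of the functions $r_\lambda$ with $r$ retained. Let $W$ be its greatest width, with $W=0$ if nothing is retained. The true $r$ fails the four tests with total probability at most $\alpha$. Hence, using inner probability where necessary,
$$P\{\text{the sandwich contains }r_\lambda(t)\text{ for all }|t|\le1\}\ge1-\alpha\quad\text{for all }r\text{ and }g.\tag{2.5}$$
Coverage is thus automatic. The problem is to show that $W$ is small, although all of $\mathscr R$ competes for retention.

## 3 Width of the sandwich

### 3.1 Summary

Subsection 3.2 bounds $W$ for an arbitrary correlation function and gives a closed-form band. Subsection 3.3 identifies the limiting constant for square-integrable spectra. Subsection 3.4 gives lower bounds and treats the covariance of $X$.

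### 3.2 Arbitrary correlation functions

Let $V=(Z-\bar Z)/(1-v)^{1/2}$. Its expected periodogram
$$f_\lambda(\theta)=(2\pi\lambda)^{-d}E\Big|\int_De^{i\theta^Tx}V(x)\,dx\Big|^2$$
is a probability density, whether or not $Z$ has a spectral density. Define
$$\Delta=\lambda^{-d/2}|f_\lambda|_2,\qquad\Delta_*=\lambda^{-d/2}|\omega f_\lambda|_2 .$$
Then $\Delta\le\Delta_*\le\Delta\log^3(e+h^{-1})$. We shall see that, uniformly in $r$,
$$\Delta^2\asymp\lambda^{-d}\int_{[-\lambda,\lambda]^d}r_\lambda^2 .\tag{3.1}$$
The effects of smoothing and sampling are described by
$$b=\sup_{|t|\le h}\{1-r_\lambda(t)\},\qquad\eta=n^{-1/2}+n^{-1}(\lambda/h)^{d/2}+h/\lambda .$$
Put $\kappa=1/200$ and $\varrho=\Delta^{1+\kappa}+b+\eta$.

**Theorem 3.1** *There are constants $a,a'$, depending only on $d$ and $K$, with the following property. Put*
$$H=S+L^a(B+M^5+\eta).$$
*For each $\alpha,\delta\in(0,1)$ there is $C=C(\alpha,\delta,d,K)$ such that $W\le CH$ for every data set. Moreover, for every $r\in\mathscr R$ and every strictly increasing $g$,*
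$$P\Big\{\sup_{|t|\le1}|\hat r(t)-r_\lambda(t)|+\Delta\le CH\Big\}\ge1-\alpha,\tag{3.2}$$
$$P\{H\le C(\Delta_*+L^{a'}\varrho)\}\ge1-\delta .\tag{3.3}$$

*Remark 3.1* By (3.2), the closed-form band $\hat r\pm CH$ also satisfies (2.5). Both bands have width $O_p(\Delta_*)$ provided that $\Delta\le L^{-a'/\kappa}$ and $L^{a'}(b+\eta)\le\Delta_*$.

*Remark 3.2* The proof also gives $\Delta^2\le C(1-v)^{-2}\lambda^{-d}\int_{[-\lambda,\lambda]^d}r^2$. Hence $\Delta=O(\lambda^{-d/2})$ if $r\in L^2$, and $\Delta=O(\lambda^{-\nu})$ if $r(t)=O(|t|^{-\nu})$ with $0<\nu<d/2$. Regular variation is not needed, and spectral singularities may lie anywhere.

*Remark 3.3* Randomness of the design prevents aliasing, as in Shapiro and Silverman (1960). For fixed sites there are arbitrarily large $\theta$ for which $r(t)\cos(\theta^Tt)$ and $r(t)$ give almost the same covariance matrix.

### 3.3 Square-integrable spectra

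Now fix $r(t)=\int\cos(\theta^Tt)f(\theta)\,d\theta$. Put $\ell(\theta)=\log^3(e+|\theta|)$, and assume that
$$|\ell f|_2<\infty .\tag{3.4}$$
Let $\lambda$ and $h$ depend on $n$ in such a way that, for some $\varepsilon>0$,
$$h\to0,\qquad\lambda^{-1}+\lambda^{d/2}(b+\eta)=O(n^{-\varepsilon}).\tag{3.5}$$
These conditions concern only the true field. Candidates still range over all of $\mathscr R$.

Let $\mathcal Y$ be the centred Gaussian field with
$$\operatorname{cov}\{\mathcal Y(s),\mathcal Y(t)\}=2(2\pi)^d\int\{\cos\theta^Ts-r(s)\}\{\cos\theta^Tt-r(t)\}f(\theta)^2\,d\theta .$$
Let $q_\alpha$ be the $(1-\alpha)$-quantile of $\sup_{|t|\le1}|\mathcal Y(t)|$.

**Theorem 3.2** *Under* (3.4) *and* (3.5), *$\lambda^{d/2}(\hat r-r_\lambda)$ converges weakly to $\mathcal Y$ in the continuous functions on the unit ball. For each $\delta>0$, with probability tending to one, the sandwich lies between the surfaces*
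$$\hat r(t)\pm(q_\alpha+\delta)\lambda^{-d/2}.$$
*Its coverage probability converges to $1-\alpha$.*

*Remark 3.4* The proof shows that $\mathcal Y$ is also the limit for the ordinary, edge-corrected sample correlogram of the complete record $\{Z(x):x\in D\}$. Thus $q_\alpha\lambda^{-d/2}$ is the half-width that would be used by someone who had that record and knew the limit law.

*Remark 3.5* Condition (3.4) allows unbounded spectral densities. It also holds whenever $r$ is integrable and $1-r(t)=O(|t|^\nu)$ for some $\nu>0$. Given this Hölder bound, (3.5) holds if $h=\lambda^{-k}$ with $k>\max\{d/(2\nu),d/2-1\}$, and if $\lambda\ge n^\varepsilon$ and $n^{1-\varepsilon}h^{d/2}\lambda^{-d}\to\infty$ for some $\varepsilon>0$. The last requirement is Hall and Patil's condition on the density of the design.

### 3.4 Lower bounds, and the covariance of $X$

Call a band *honest* for a target if it covers that target on $|t|\le1$ with probability at least $1-\alpha$, for all $r$ and $g$. It may use the observed values as well as their ranks.

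**Theorem 3.3** (i) *For each $r\in\mathscr R$ there is $r'\in\mathscr R$ with*
$$\Delta_*(r')+\sup_{|t|\le1}|r'_\lambda-r_\lambda|\le C(d)\Delta_*(r),$$
*such that under $r'$, and for any $g$, every band honest for the target* (2.1) *has width at least $\min\{\Delta_*(r),1\}/12$ with probability at least $\frac34-2\alpha$.*

(ii) *Suppose a band is honest for $r$ itself. For each $r\in\mathscr R$ and $0<p<1$ there is a $g$ for which its width is at least $p\sup_{|t|\le1}\{1-r(t)\}$ with probability at least $1-2\alpha$.*

Part (i) concerns the leading term in (3.3); we do not claim that the remainder is optimal. The obstruction in part (ii) is the single number $v$, and a bound on $v$ removes it.

Let $F_n$ be the empirical distribution of the data. Let $\Psi(F,s)$ be the covariance of a pair with margins $F$ and Gaussian copula of correlation $s$, with $s$ truncated to $[-1,1]$.

**Corollary 3.1** *Suppose that $0\le g\le1$ and $v\le v_0$, with $v_0$ known. For a suitable $C(\alpha,d,K)$ put $H_0=C(H+v_0^{1/2})$. With probability at least $1-\alpha$, the surfaces*
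$$\Psi\{F_n,\hat r(t)\pm H_0\}\pm H_0$$
*enclose $\operatorname{cov}\{X(0),X(t)\}$ for all $|t|\le1$. If $g$ is Lipschitz, then on the same event they are at most $\{4+2\operatorname{Lip}(g)^2\}H_0$ apart.*

## 4 Proofs

### Proof of Theorem 3.1

**Step (a).** *Preliminaries.* Until Step (g), the positive constants $c,C$ depend only on $d$ and $K$, and may change from line to line. We write $U\lesssim U'$ for $U\le CU'$. For random variables, $U\preceq U'$ means that
$$P(|U|>xU')\le C(x^{-c}+n^{-1})\quad\text{for all }x\ge1 .$$
This relation is transitive, and respects sums, products and fixed positive powers. It follows from $E|U|\lesssim U'$ when $U'$ is nonrandom.

The letter $N$ denotes a standard normal variable. Note that $\omega\lesssim L^3$, $\Delta\le1$ and $\eta\le3$. The characteristic function $\hat K$ of $K$ decreases rapidly, takes values in $[0,1]$, and satisfies $1-\hat K(\theta)\asymp\min(1,|\theta|^2)$.

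We use three facts about a centred Gaussian element $U$ of a Hilbert space, with covariance operator $\Sigma$. Here $p\ge2$.

(G1) If $Q=\langle U,AU\rangle$ with $A\ge0$, then $P(Q<xEQ)\le(ex)^{1/2}$. Indeed, $Q/EQ$ has Laplace transform at most $(1+2s)^{-1/2}$, and we may take $s=1/(2x)$ in Markov's inequality.

(G2) For bounded symmetric $A$, the form $\langle U,AU\rangle$ has variance $2\|\Sigma^{1/2}A\Sigma^{1/2}\|_{HS}^2$. Its centred $L^p$ norm is at most $p$ times its standard deviation (Janson 1997, Chap. 5). Also, $-A_2\le A_1\le A_2$ implies $\|A_1\|_{HS}\le\|A_2\|_{HS}$, as one sees by comparing diagonals in an eigenbasis of $A_1$.

(G3) For locally Lipschitz $F$, the centred $L^p$ norm of $F(U)$ is at most $C(p\|\Sigma\|_{op})^{1/2}$ times the $L^p$ norm of $\|\nabla F(U)\|$ (Pisier 1986, Chap. 2).

Let $p_0=2L$ and $\Lambda=(\lambda/h)^d$, so that $\Lambda^{1/p_0}\le e$. For a random function $F$ supported in $[-2\lambda,2\lambda]^d$, put $[F]=(\lambda^{-d}\int|F|^{p_0})^{1/p_0}$. By Hölder's inequality,
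$$\sup|K_h*F|\le\sup|K_{0,h}*F|\lesssim[F],\qquad E[F]\lesssim\sup_t\{E|F(t)|^{p_0}\}^{1/p_0}.\tag{4.1}$$

For a function $u$ on $D$, extended by zero, define
$$\|u\|^2=\lambda^{-d}\int|u|^2,\qquad\zeta_u(\theta)=(2\pi\lambda)^{-d/2}\int e^{i\theta^Tx}u(x)\,dx,\qquad I_u=|\zeta_u|^2 .$$
For real $u$, put
$$A_u(t)=\lambda^{-d}\int u(x)u(x+t)\,dx=\int\cos(\theta^Tt)I_u(\theta)\,d\theta,\qquad S(u)=\lambda^{-d/2}|\omega I_u|_2,$$
$$B(u)=\int\{1-\hat K(h\theta)\}I_u(\theta)\,d\theta=\tfrac12\int K_h(s)\|u(\cdot+s)-u\|^2\,ds .$$
When applied to $V$, these symbols refer to its restriction to $D$. Both $S(u)^{1/2}$ and $B(u)^{1/2}$ are seminorms, with $S(u)\lesssim L^3\|u\|^2$ and $B(u)\le\|u\|^2$. Positivity of $I_u$, followed by Parseval's identity, gives
$$\sup|A_u-K_h*A_u|\le B(u),\qquad\lambda^{-d/2}\big|\{1-\hat K(h\cdot)\}I_u\big|_2\lesssim B(u).\tag{4.2}$$

For a bounded nonrandom weight $\chi$, apply (G1) to $\int\chi^2f_\lambda I_V$. This form has mean $|\chi f_\lambda|_2^2$ and is at most $|\chi f_\lambda|_2|\chi I_V|_2$. Therefore
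$$P(|\chi I_V|_2<x|\chi f_\lambda|_2)\le(ex)^{1/2}.\tag{4.3}$$
Since also $EI_V^2\le3f_\lambda^2$, we have $S(V)\preceq\Delta_*\preceq S(V)$.

**Step (b).** *Covariance of $V$.* Let $\mu$ be the spectral measure of $Z/(1-v)^{1/2}$, and let $\varphi$ be the characteristic function of the uniform law on $D$. Then
$$1-r_\lambda(t)=\int(1-\cos\theta^Tt)\,\mu(d\theta),$$
$$f_\lambda(\theta')=(\lambda/2\pi)^d\int|\varphi(\theta'-\theta)-\varphi(-\theta)\varphi(\theta')|^2\mu(d\theta).$$
Let $\mathscr C_k=\lambda^{-1}(k+[0,1)^d)$ for $k\in\mathbb Z^d$. If $\theta,\theta'$ lie in one cube, then $|\varphi(\theta'-\theta)|\ge2^{-d}$. Choose $R=R(d)$ so that $|\varphi(\theta)|\le2^{-d-1}$ when $\lambda|\theta|>R$. Put
$$\mu_k=\mu(\mathscr C_k\cap\{\lambda|\theta|>R\}),\qquad\mu_*=\int_{\lambda|\theta|\le R}\lambda^2|\theta|^2\mu(d\theta).$$
Then, for some $R'=R'(d)$,
$$\lambda^d\mu_k\lesssim\inf_{\mathscr C_k}f_\lambda,\qquad\mu_*\lesssim\int_{\lambda|\theta|\le R'}f_\lambda .\tag{4.4}$$
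The first bound is immediate. For the second, rescale to $\lambda=1$. The functions $\{e^{i\theta^Tx}-\varphi(\theta)\}/|\theta|$, for $0<|\theta|\le R$, form a relatively compact subset of $L^2(D)$ with norms bounded below. Their squared Fourier transforms therefore have mass at least $c$ in a fixed ball.

Put $\omega_k=\sup_{\mathscr C_k}\omega$, and note that $\omega$ varies by a bounded factor on each cube. From (4.4),
$$\mu_*+\sum\mu_k\lesssim1,\qquad\mu_*^2+\sum\mu_k^2\lesssim\Delta^2,\qquad\sum\omega_k^2\mu_k^2\lesssim\Delta_*^2 .\tag{4.5}$$
For any finite positive measure $\nu$, majorizing an indicator by a Gaussian function gives
$$\lambda^{-d}\int_{[-2\lambda,2\lambda]^d}\Big|\int e^{i\theta^Tt}\nu(d\theta)\Big|^2dt\lesssim\iint e^{-\lambda^2|\theta-\theta'|^2/2}\nu(d\theta)\nu(d\theta')\lesssim\sum\nu(\mathscr C_k)^2 .\tag{4.6}$$

On $[-2\lambda,2\lambda]^d$, the function $r_\lambda$ equals a constant plus $\int_{\lambda|\theta|>R}\cos(\theta^Tt)\mu(d\theta)+O(\mu_*)$. Since $r_\lambda(x-x')$ averages to zero over $D\times D$, the constant is $O(\Delta)$. Thus $|r_\lambda|\lesssim1$ and $\lambda^{-d}\int r_\lambda^2\lesssim\Delta^2$ on this cube.

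The covariance of $V$ is
$$\Sigma(x,x')=r_\lambda(x-x')-m(x)-m(x'),\qquad m(x)=\lambda^{-d}\int_Dr_\lambda(x-x')\,dx'.$$
Hence, for $x$ in $D'=[-1,\lambda+1]^d$,
$$|m(x)|\lesssim\Delta,\qquad\lambda^{-d}\int_{D'}\Sigma(x,x')^2dx'\lesssim\Delta^2 .\tag{4.7}$$
In particular, $\|\Sigma\|_{op}\le\|\Sigma\|_{HS}\lesssim\Delta$ on $L^2(D,\lambda^{-d}dx)$.

Conversely, $\Delta^2=(2\pi\lambda)^{-d}\int(EA_V)^2\lesssim\|\Sigma\|_{HS}^2$. On $D\times D$, the kernel $\Sigma$ is obtained by double centring, which is an orthogonal projection, from either $r_\lambda(x-x')$ or $r(x-x')/(1-v)$. This proves (3.1) and the bound in Remark 3.2.

Finally, $\int_Dm=0$, and both $b$ and $\int K_h(1-r_\lambda)$ are comparable to $\int\min(1,h^2|\theta|^2)\mu(d\theta)$. Therefore
$$|EA_V(t)-w(t)r_\lambda(t)|\lesssim\Delta\min(1,|t|/\lambda),\qquad EB(V)+\eta\asymp b+\eta .\tag{4.8}$$

**Step (c).** *Removal of the design.* Let $G(z)=\lambda^{-d}\int_D1\{V(x)\le z\}\,dx$. The set $\{r=1\}$ is a proper closed subgroup of $\mathbb R^d$, so it is null, and $G$ is almost surely continuous. Put $y=\Phi^{-1}\{G(V)\}$ on $D$. Given $Z$, the variables $\xi_j=y(t_j)$ are independent and standard normal, with ranks $R_j$. In this step we condition on $Z$. We claim that
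$$\sup|\hat A-K_h*A_y|\preceq L^C\eta .\tag{4.9}$$

For functions $u,u'$ on $D$, put
$$U_{u,u'}(t)=\frac{\lambda^d}{n(n-1)}\sum_{j\ne l}K_{0,h}(t-t_j+t_l)u(t_j)u'(t_l).$$
Suppose $|u|,|u'|\le1$. The kernel of this U-statistic is then $O(\Lambda)$. Given either argument, its mean is $O(1)$ and its second moment is $O(\Lambda)$. For a symmetric degenerate kernel $k$, the $L^p$ norm of $\sum_{j\ne l}k(t_j,t_l)$ is at most
$$Cp^2\big[n\sup_x\{Ek(x,t_1)^2\}^{1/2}+\sup|k|\big];$$
see Giné, Latała and Zinn (2000, Sect. 3), together with decoupling (de la Peña and Giné 1999, Chap. 3). Applying this to the degenerate part, and Hoeffding's inequality to the linear part, we obtain $[U_{u,u'}-EU_{u,u'}]\preceq L^2\eta$.

Put $\pi_j=\Phi(-|\xi_j|)$. Given $\xi_j$, the variable $R_j-1$ is binomial. By Bernstein's inequality, outside an event of probability $O(n^{-1})$ we have, for all $j$,
$$|\xi_j|\le2L^{1/2},\qquad|R_j/(n+1)-\Phi(\xi_j)|\lesssim(\pi_jL/n)^{1/2}+L/n .$$
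It follows that $|Y_j-\xi_j|\lesssim L\,u_0(t_j)$, where $u_0=\min[1,\{n\Phi(-|y|)\}^{-1/2}]$. To see this, use $(\Phi^{-1})'(x)\lesssim1/\min(x,1-x)$ when $\pi_j\ge CL/n$, and $|Y_j|\lesssim L^{1/2}$ otherwise. The average of $u_0$ over $D$ is $O(n^{-1/2})$.

Let $y^\circ$ be $y$ truncated at $\pm2L^{1/2}$, so that $\|y-y^\circ\|\lesssim n^{-1}$. Let $\hat A_0$ be $\hat A$ with $K_0$ in place of $K$. Off the exceptional event,
$$|\hat A_0-U_{y^\circ,y^\circ}|\lesssim L^2(U_{u_0,1}+U_{1,u_0}).$$
The two statistics on the right have means $O(n^{-1/2})$, and $EU_{y^\circ,y^\circ}=K_{0,h}*A_{y^\circ}$. Hence $[\hat A_0-K_{0,h}*A_y]\preceq L^C\eta$. Convolving with $K_{0,h}$ and using (4.1) proves (4.9).

Next define
$$M_0=\sup_z\sup_{|\theta|\le1/h}\Big|\lambda^{-d}\int_D\{1(V\le z)-G(z)\}e^{i\theta^Tx}dx\Big| .$$
Apply Hoeffding's inequality to $n^{-1}\sum_j1\{V(t_j)\le z\}e^{i\theta^Tt_j}$, with $G(z)$ on a grid of mesh $1/n$ and $\theta$ on a grid of mesh $1/(n\lambda)$ containing 0. There are at most $n^C$ grid points. Monotonicity in $z$ and the Lipschitz property in $\theta$ extend the bound to all $z$ and $|\theta|\le1/h$. Together with (4.2), (4.9) and Parseval's identity, this gives
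$$|M-M_0|\preceq L\eta,\qquad|B-B(y)|\preceq L^C\eta,\qquad|S-S(y)|\preceq L^C\{B(y)+\eta\}.\tag{4.10}$$

**Step (d).** *Removal of the normal scores.* Put $\mathcal E=A_V-EA_V$. We prove that
$$\|y-V\|^2\preceq\Delta^{1+\kappa},\tag{4.11}$$
$$\sup_t|\hat A(t)-A_V(t)+w(t)r_\lambda(t)\mathcal E(0)|\preceq L^C\varrho .\tag{4.12}$$
If $\Delta\ge c$, both follow at once from (4.9) and $\|y\|=1$. We may therefore assume that $\Delta$ is small, and that $\sigma(x)^2=\Sigma(x,x)=1+O(\Delta)$ lies in $[\frac12,2]$ on $D$.

For bounded $\chi$, put $\|\chi\|_*^2=E\chi(2N)^2$. Write
$$\chi\{V(x)\}=c_0\{\sigma(x)\}+c_1\{\sigma(x)\}V(x)+\text{remainder},$$
where $c_0(\sigma)=E\chi(\sigma N)$ and $c_1(\sigma)=E\{N\chi(\sigma N)\}/\sigma$. Differentiating the normal density shows that $c_0$ and $c_1$ have derivatives $O(\|\chi\|_*)$. The remainder has Hermite rank at least two, so its covariance is $O\{\|\chi\|_*^2\Sigma(x,x')^2\}$. Since $\int_DV=0$, we conclude that
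$$E\Big|\lambda^{-d}\int_D\chi(V)-E\chi(N)\Big|\lesssim\Delta\|\chi\|_* .$$
In particular, $\Gamma=G-\Phi$ satisfies
$$E|\Gamma(z)|\lesssim\Delta e^{-z^2/16},\qquad E|\Gamma(z)-\Gamma(z')|\lesssim\Delta|z-z'|^{1/2}.$$

Put $\epsilon=\Delta^{1/16}$ and $\tau=\{2\log(1/\epsilon)\}^{1/2}$. Let $k_\epsilon$ be a fixed smooth density on $[-1,1]$, rescaled to $[-\epsilon,\epsilon]$. Define the random function
$$\gamma=\{k_\epsilon*(\Gamma1_{[-\tau,\tau]})\}/\Phi'.$$
In expected $L^1$ norm, smoothing changes $\Gamma$ by $O(\Delta\epsilon^{1/4})$, and truncation changes it by $O(\Delta\epsilon^{1/8})$. So $|\Gamma-\Phi'\gamma|_1\preceq\Delta^{1+1/128}$.

On the support of $\gamma$, the $j$th derivative of $1/\Phi'$ is $O(\epsilon^{-1-j})$ for $j\le3$. Hence
$$\Xi=|\gamma|_1+|\gamma'''|_1\lesssim\epsilon^{-4}|\Gamma|_1\preceq\Delta^{3/4}.$$
We may write $\gamma(z)=\int\tilde\gamma(s)e^{isz}ds$ with $|\tilde\gamma(s)|\lesssim\Xi(1+|s|)^{-3}$. In particular, $|\gamma|_\infty+|\gamma'|_\infty\lesssim\Xi$.

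Let $y_1=y-V-\gamma(V)$. If $|\gamma'|_\infty\le\frac12$, then $y$ and $V+\gamma(V)$ are both nondecreasing functions of $V$. Their mean absolute difference is then the $L^1$ distance between their distribution functions, so
$$\lambda^{-d}\int_D|y_1|=\int|\Phi\{z+\gamma(z)\}-G(z)|\{1+\gamma'(z)\}\,dz\lesssim|\Gamma-\Phi'\gamma|_1+\Xi^2 .$$
Otherwise $\Xi\ge c$, and the left side is $O\{\Xi^2(1+\|V\|)\}$. Thus it is $\preceq\Delta^{1+1/128}$.

Every fixed power of $|y_1|$ or $|V|$ has average $\preceq1$ over $D$. Hölder's inequality, with weight $399/400$ on the $L^1$ norm of $y_1$, now gives
$$\|y_1\|^2+\sup_t\lambda^{-d}\int_{D\cap(D-t)}|y_1(x)V(x+t)|\,dx\preceq\Delta^{1+\kappa}.$$
This proves (4.11). It also shows that $\sup_t|A_y(t)-A_V(t)-J(t)-J(-t)|\preceq\Delta^{1+\kappa}$, where
$$J(t)=\int\tilde\gamma(s)J_s(t)\,ds,\qquad J_s(t)=\lambda^{-d}\int_{D\cap(D-t)}e^{isV(x)}V(x+t)\,dx .$$

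We have $E\{e^{isV(x)}V(x')\}=is\Sigma(x,x')e^{-s^2\sigma(x)^2/2}$. Hence $EJ_s=ise^{-s^2/2}wr_\lambda+O(\Delta)$, uniformly in $s$ and $t$. As a functional of $V$, $J_s(t)$ has gradient of norm at most $1+|s|\,\|V\|$. By (G3) and (4.1),
$$E\big[J_s-ise^{-s^2/2}wr_\lambda\big]\lesssim L(1+|s|)\Delta^{1/2},$$
where the brackets denote the norm in (4.1).

Put $\gamma_0=\int\gamma'\Phi'$, so that $|\gamma_0|\lesssim\Xi$. Integrating against the bound for $\tilde\gamma$, we obtain
$$\sup|K_h*(J-\gamma_0wr_\lambda)|\preceq L\Delta^{5/4}.$$
By (4.2) and (4.8), convolution with $K_h$ changes $A_V$ by at most $B(V)\preceq b+\eta$, and changes $wr_\lambda$ by $O(\Delta+b+\eta)$. Using (4.9), we find that
$$\sup|\hat A-A_V-2\gamma_0wr_\lambda|\preceq L^C\varrho .$$
Finally, $B(y)\preceq\varrho$ by (4.8) and (4.11), so $|\hat A(0)-1|\preceq L^C\varrho$. Taking $t=0$ gives $|2\gamma_0+\mathcal E(0)|\preceq L^C\varrho$, and (4.12) follows.

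**Step (e).** *The supremum of $\mathcal E$.* Let $j_h$ be the least integer with $2^{-j_h}\le h$. Put $\mathcal E_j=K_{2^{-j}}*\mathcal E$. We show that
$$E\sup_{|t|\le1}|\mathcal E-\mathcal E_j|\lesssim\Delta_*/(j+1)+b+\eta,\qquad0\le j\le j_h .\tag{4.13}$$
For $j=j_h$ the supremum is $O\{B(V)+EB(V)\}$, and (4.8) applies.

Let $1\le j\le j_h$ and $\epsilon=2^{-j}$. At each $t$, the function $\mathcal E_j-\mathcal E_{j-1}$ has the form $\int\chi(I_V-f_\lambda)$, with $\chi$ real and even and $|\chi(\theta)|\lesssim1-\hat K(\epsilon\theta)$. The same holds for $\epsilon$ times each of its partial derivatives. By (G2), their standard deviations are at most a constant times that of $\int\{1-\hat K(\epsilon\theta)\}I_V$. This in turn is at most the largest Hilbert–Schmidt norm, over $|s|\le\epsilon$, of the covariance operator of
$$(1_DV)(x+s)-(1_DV)(x)=1_D(x)\{V(x+s)-V(x)\}+\{1_D(x+s)-1_D(x)\}V(x+s).$$

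The covariance operator of a sum is at most twice the sum of the covariance operators. The second term is supported on a set of volume $O(\epsilon\lambda^{d-1})$, so by (4.7) it contributes $O(\epsilon^{1/2}\Delta)$. The first is the restriction of a stationary field with spectral measure $2(1-\cos\theta^Ts)\mu(d\theta)$. Considering $|\theta|\le2^{j/2}$ and $|\theta|>2^{j/2}$ separately gives
$$\min(1,\epsilon^2|\theta|^2)\lesssim j^{-3}\omega(\theta).$$
By (4.5) and (4.6), the first term therefore contributes $O(j^{-3}\Delta_*+\epsilon^2\mu_*)$. All the standard deviations are thus $O(j^{-3}\Delta_*)$.

Cover the unit ball by $O(2^{jd})$ cubes of side $\epsilon$. On each cube, for $p\ge d+1$, Morrey's inequality bounds $\sup|F|^p$ by $C^p$ times the average of $|F|^p+|\epsilon\nabla F|^p$. Taking $p=j+d+1$ and using (G2), we get
$$E\sup_{|t|\le1}|\mathcal E_j-\mathcal E_{j-1}|\lesssim j^{-2}\Delta_* .$$
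Summation proves (4.13).

For bounded $\chi$, the standard deviation of $\int\chi I_V$ is $O(|\chi|_\infty\Delta)$. Hence $E\mathcal E(t)^2\lesssim\Delta^2$ for all $t$, and Morrey's inequality gives
$$E\sup_{|t|\le1}(|\mathcal E_j|+|\nabla\mathcal E_j|)\le C(j)\Delta .\tag{4.14}$$
Combining these bounds with (4.8) and (4.12), we have
$$\sup_{|t|\le1}|\hat r-r_\lambda|+\Big\{\int(\hat A-wr_\lambda)^2e^{-|t|}dt\Big\}^{1/2}\preceq\Delta_*+L^C\varrho .\tag{4.15}$$

**Step (f).** *Two-sided bounds for $S$, $B$ and $M$.* We claim that
$$S\preceq\Delta_*+L^C\varrho,\qquad B\preceq L^C\varrho,\qquad M\preceq L(\Delta+\eta)^{1/4},\tag{4.16}$$
$$\Delta_*\preceq S+L^C\varrho,\qquad b\preceq B+L^C(\Delta^{1+\kappa}+\eta),\tag{4.17}$$
$$b\preceq L^C(B+\eta)^{1/3},\qquad\Delta\preceq L^C(M+b+\eta).\tag{4.18}$$

We know that $S(V)\preceq\Delta_*\preceq S(V)$. By (G1) and (4.8), also $B(V)\preceq b+\eta\preceq B(V)+\eta$. The seminorm property, (4.10) and (4.11) now give (4.17) and the first two parts of (4.16).

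For the third part we may assume that $\Delta$ is small, since $M\le1$. Put $\epsilon=(\Delta+n^{-1})^{1/4}$. Let $\chi_j(z)$ be $j+1-\Phi(z)/\epsilon$ truncated to $[0,1]$, for integers $-1\le j\le\epsilon^{-1}+1$. The functional $\lambda^{-d}\int_D\chi_j(V)e^{i\theta^Tx}dx$ is $\epsilon^{-1}$-Lipschitz in $V$, and has mean $E\chi_j(N)\varphi(\theta)+O(\Delta)$.

Apply (G3) with $p=p_0$ on the frequency grid of Step (c). The largest deviation of these functionals from $E\chi_j(N)\varphi(\theta)$ is $\preceq L^{1/2}\epsilon$. Each indicator $1(\cdot\le z)$ lies between some $\chi_{j-1}$ and $\chi_{j+1}$. The case $\theta=0$ shows that the largest average of $\chi_{j+1}(V)-\chi_{j-1}(V)$ is $\preceq L^{1/2}\epsilon$. Hence $M_0\preceq L^{1/2}\epsilon$, which completes (4.16).

The bounds (4.18) must be proved without knowing that $y$ is close to $V$. Since $\Sigma(x,x)\lesssim1$ on $D$, we can choose $z_0=CL^{1/2}$ so that the truncation $V^\circ$ of $V$ at $\pm z_0$ satisfies $\|V-V^\circ\|\preceq n^{-1}$. On $D$,
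$$V^\circ=z_0-\int_{-z_0}^{z_0}1(V\le z)\,dz .\tag{4.19}$$
Each indicator here equals, almost everywhere, some $u=1(y\le z')$. For $x,x+s\in D$ and $\epsilon>0$,
$$|u(x+s)-u(x)|^2\le1\{|y(x)-z'|\le\epsilon\}+\epsilon^{-2}\{y(x+s)-y(x)\}^2 .$$
As $y$ is standard normal under the uniform law on $D$, we get $B(u)\lesssim\epsilon+\epsilon^{-2}B(y)+h/\lambda$. Also $B(1_D)\lesssim h/\lambda$. Optimizing over $\epsilon$ and applying Minkowski's inequality in (4.19) gives
$$B(V^\circ)\lesssim L\{B(y)^{1/3}+\eta\}.$$
Since $b\preceq B(V)+\eta$, the first part of (4.18) follows from (4.10).

Finally, subtract the average over $D$ from both sides of (4.19). Because $V$ has average zero, we find that
$$I_V(\theta)\lesssim\lambda^d(z_0M_0+\|V-V^\circ\|)^2\quad\text{for }|\theta|\le1/h .$$
Using $\int I_V=\|V\|^2$ at these frequencies and (4.2) at the others, we obtain
$$\lambda^{-d/2}|I_V|_2\lesssim(z_0M_0+\|V-V^\circ\|)\|V\|+B(V).$$
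The second part of (4.18) now follows from (4.3) and (4.10).

**Step (g).** *Completion.* Multiplicative constants, but not exponents of $L$, may now depend on $\alpha$ and $\delta$. We may assume that $n$ exceeds such a constant, since otherwise all the statistics are bounded and $\eta$ is bounded below. Fix an exponent $C_0$ that is valid in (4.12) and (4.15)–(4.18).

Fix a data set, and let $r'$ be any candidate passing the last three tests in (2.4). Primes denote its characteristics. Each inequality in (4.17) and (4.18) bounds a nonrandom quantity by an increasing function of a single statistic.

Consider one that involves $B$. After its right side is multiplied by a fixed power of $L$, it fails with $P_{r'}$-probability less than $\alpha_n$. But $P_{r'}(B\le B_{r'})\ge\alpha_n$. So the inequality holds with $B_{r'}$ in place of $B$, and hence with the observed $B$. The same argument applies to $M$. For $S$ a constant factor suffices, because $P_{r'}\{S\le s(r')\}\ge\alpha/4$ and $s(r')$ is at most $4/3$ times the observed $S$.

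Thus, for a fixed exponent $C_1$, the observed statistics satisfy
$$b'\le L^{C_1}(B+\eta)^{1/3},\qquad\Delta'\le L^{C_1}(M+b'+\eta),\tag{4.20}$$
$$b'\le L^{C_1}(B+\Delta'^{\,1+\kappa}+\eta),\qquad\Delta_*'\lesssim S+L^{C_0}\varrho'.\tag{4.21}$$
With $C_2=C_0+C_1$, (4.21) gives
$$\Delta_*'+L^{C_0}\varrho'\lesssim S+L^{C_2}(B+\eta)+L^{C_2}\Delta'^{\,\kappa}\Delta_*'.$$

Choose $a\ge C_2$ with $\kappa(a/5-2C_1)\ge C_2+1$. If $H\le1$, then (4.20) gives $\Delta'\lesssim L^{2C_1-a/5}$. The last term above is then $O(\Delta_*'/L)$, and can be absorbed on the left. So
$$\Delta_*'+L^{C_0}\varrho'\lesssim S+L^a(B+\eta)\le H\quad\text{whenever }H\le1 .\tag{4.22}$$

The order of the quantile $q(r')$ is at most $1-\alpha/2$. By (4.15) and (4.22), $q(r')\lesssim H$ when $H\le1$, and therefore $W\lesssim H$. When $H>1$ the same bound holds, because $|r'_\lambda|\lesssim1$ on the unit ball.

The true $r$ passes the last three tests with probability at least $1-\alpha/2$. Thus (3.2) follows from (4.15) and (4.22) when $H\le1$. When $H>1$ it follows from $\Delta\le1$ and $\sup_{|t|\le1}|\hat r-r_\lambda|\preceq1+L^C\eta$, on increasing $a$ if necessary. Finally, (3.3) follows from (4.16). $\square$

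### Proof of Theorem 3.2

We consider sequences $r_n\in\mathscr R$, possibly indexed by a subsequence, and suppress $n$ in their characteristics. The symbols $r$ and $f$ always refer to the fixed true field. Call a sequence *bounded* if $\Delta_*=O(\lambda^{-d/2})$ and $\lambda^{d/2}\varrho=O(n^{-c})$ for some $c>0$. Call it *regular* if, in addition, $\omega f_\lambda\to\ell f$ in $L^2$.

**Step (a).** *The constant sequence $r$ is regular.* The function $I_1$, the periodogram of $1_D$, is a product Fejér kernel, and $EI_Z=f*I_1$. Since $(1-v)^{1/2}\zeta_V=\zeta_Z-\bar Z\zeta_1$,
$$\big|\{(1-v)f_\lambda\}^{1/2}-(f*I_1)^{1/2}\big|\le(vI_1)^{1/2}.$$
We have $\ell(\theta+\theta')\lesssim\ell(\theta)\ell(\theta')$. Continuity of translation and dominated convergence therefore give $|\ell(f*I_1-f)|_2\to0$.

Also $|\ell I_1|_2\lesssim\lambda^{d/2}$. Moreover $v=\lambda^{-d}\int wr=o(\lambda^{-d/2})$, because $\lambda^{-d/2}w$ tends weakly to zero in $L^2$. Hence $|\ell(f_\lambda-f)|_2\to0$. Since $\omega\le\ell$ and $\omega\to\ell$ pointwise, regularity follows from (3.5).

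**Step (b).** *Limit of $T$ along a regular sequence.* The densities $f_\lambda$ converge to $f$ in $L^2$, and hence in $L^1$ by Scheffé's lemma. Thus $EA_V\to r$ in $L^2$ and uniformly. By (4.8), $r_{n,\lambda}\to r$ uniformly on the unit ball.

The spectral representation of $m$, together with $\int_Dm=0$, gives
$$\sup_D|m|\lesssim\mu_*+\sum_k\mu_k\prod_j(1+|k^{(j)}|)^{-1}.$$
By (4.4) and the $L^2$ convergence of $f_\lambda$, we have $\lambda^{d/2}\mu_*\to0$ and $\lambda^{d/2}\mu_k\to0$ for each $k$. The sums $\sum_k\lambda^d\mu_k^2$ are bounded, and the products above are square-summable. So $\sup_D|m|=o(\lambda^{-d/2})$.

It follows that $\int w^2(r_{n,\lambda}-r)^2\to0$. The integral of $(r_{n,\lambda}-r)^2$ over $[-\lambda,\lambda]^d$ is bounded, by (3.1). The Cauchy–Schwarz inequality therefore allows $w^2$ to be replaced by $w$. Consequently
$$\lambda^{-d}\iint_{D\times D}\{\Sigma(x,x')-r(x-x')\}^2\,dx\,dx'\to0 .\tag{4.23}$$

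Approximate $r$ in $L^2$ by a continuous, compactly supported function $r^\circ$. The operator with kernel $r^\circ(x-x')$ has norm $O(\lambda^{-d})$, so (4.23) yields $\|\Sigma\|_{op}=o(\lambda^{-d/2})$. By (4.23) and the Gaussian fourth-moment formula,
$$\lambda^d\operatorname{cov}\{\mathcal E(s),\mathcal E(t)\}\to\int\{r(x)r(x+t-s)+r(x+t)r(x-s)\}\,dx .$$
The limit equals $2(2\pi)^d\int\cos(\theta^Ts)\cos(\theta^Tt)f(\theta)^2d\theta$.

A fixed linear combination of values of $\lambda^{d/2}\mathcal E$ is a weighted sum of independent centred $\chi^2_1$ variables. Its largest weight is $O(\lambda^{d/2}\|\Sigma\|_{op})\to0$, so it is asymptotically normal. Tightness follows from (4.13) and (4.14).

By (4.8) and (4.12), $\hat r-r_{n,\lambda}$ equals $\mathcal E-r\,\mathcal E(0)+o_p(\lambda^{-d/2})$, uniformly on the unit ball. The same is true of $A_V/\{wA_V(0)\}-r_{n,\lambda}$. After multiplication by $\lambda^{d/2}$, both converge weakly to $\mathcal Y$. The integral term in $T(r_n)$ is $O_p(\lambda^{-d})$ by (4.15). Therefore
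$$\lambda^{d/2}T(r_n)\to\sup_{|t|\le1}|\mathcal Y(t)|\quad\text{in distribution under }P_{r_n}.\tag{4.24}$$

**Step (c).** *Limit of $S$.* Along any bounded sequence, (4.10) and (4.11) give
$$\lambda^dS^2=\int\omega^2I_V^2+o_p(1).$$
Let $\Omega=\{\theta:f_\lambda(\theta)\le\lambda^{d/4}\}$. Its complement has measure at most $\lambda^{-d/4}$. Wick's formula gives $EI_V^2=2f_\lambda^2+|E\zeta_V^2|^2$, and
$$|\operatorname{cov}\{I_V(\theta)^2,I_V(\theta')^2\}|\lesssim f_\lambda(\theta)f_\lambda(\theta')\sum_\pm|E\zeta_V(\theta)\zeta_V(\pm\theta')|^2 .$$
By Parseval's identity, each term of the last sum has double integral $\|\Sigma\|_{HS}^2$. The variance of $\int_\Omega\omega^2I_V^2$ is therefore $O(L^{12}\lambda^{d/2}\Delta^2)\to0$. Thus, for bounded sequences,
$$\lambda^dS^2=\int_\Omega\omega^2(2f_\lambda^2+|E\zeta_V^2|^2)+\int_{\Omega^c}\omega^2I_V^2+o_p(1).\tag{4.25}$$

Suppose now that the sequence is regular. Then $\omega^2f_\lambda^2$ converges in $L^1$, so the mean of the last integral tends to zero. Furthermore,
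$$E\zeta_V(\theta)^2=(2\pi\lambda)^{-d}\iint_{D\times D}e^{i\theta^T(x+x')}\Sigma(x,x')\,dx\,dx'$$
is linear in the kernel $\Sigma$, with squared $L^2$ norm at most $\lambda^{-d}\iint\Sigma^2$. For the kernel $r^\circ(x-x')$, this expression tends to zero at each $\theta\ne0$. Hence, by (4.23), $E\zeta_V^2\to0$ locally in measure. As $|E\zeta_V^2|\le f_\lambda$, its contribution to (4.25) vanishes. For regular sequences, therefore,
$$\lambda^dS^2\to s_0=2|\ell f|_2^2>0\quad\text{in probability}.\tag{4.26}$$

**Step (d).** *Rigidity.* Consider a bounded sequence such that $f_\lambda\to f$ weakly in $L^2$. Suppose that, for some $\delta_n\to0$ and $\pi_0>0$,
$$P_{r_n}(\lambda^dS^2\le s_0+\delta_n)\ge\pi_0 .\tag{4.27}$$
We show that the sequence is regular.

Apply (4.3) with $\chi=\omega1_{\Omega^c}$, choosing $x$ so that $(ex)^{1/2}=\pi_0/2$. Together with (4.25) and (4.27), this gives
$$\limsup\Big(2\int_\Omega\omega^2f_\lambda^2+x^2\int_{\Omega^c}\omega^2f_\lambda^2\Big)\le2|\ell f|_2^2 .$$
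The functions $\omega f_\lambda1_\Omega$ are bounded in $L^2$. They converge weakly to $\ell f$, since $\Omega^c$ has vanishing measure and $\omega=\ell$ eventually on each bounded set.

The norm is weakly lower semicontinuous, so the first integral must tend to $|\ell f|_2^2$ and the second to zero. Weak convergence together with convergence of norms implies strong convergence. Thus $\omega f_\lambda\to\ell f$ in $L^2$.

**Step (e).** *Completion.* By (4.16) and Steps (a)–(c), there are $c>0$ and $\delta_n\to0$ such that, under the true law, the event $\mathscr A_n$ defined by
$$\lambda^dS^2\le s_0+\delta_n,\qquad\lambda^{d/2}B+M\le n^{-c},\qquad\int(\hat A-r)^2e^{-|t|}dt\le\delta_n$$
has probability tending to one. Let $r_n$ be any sequence in which each term is retained for some data set in $\mathscr A_n$.

By (4.22) and (4.21), the sequence is bounded. Then $q(r_n)\to0$ by (4.15), so the first test in (2.4) forces $wr_{n,\lambda}\to r$ locally in $L^2$. By (4.8), the same is true of $EA_V$, which is bounded in $L^2$. Hence $f_\lambda\to f$ weakly.

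Pass to a subsequence on which $\beta(r_n)$ converges, to $\beta_\infty$ say. Retention implies $\lambda^dS_{r_n}^2\le s_0+\delta_n$. If $\beta_\infty>0$, then (2.3) gives (4.27) with $\pi_0=\beta_\infty/2$. If $\beta_\infty=0$, then $\lambda^ds(r_n)^2\le s_0+o(1)$, which gives (4.27) with $\pi_0=\alpha/4$. In either case the sequence is regular. Now (4.26) and the definition of $\beta$ show that $\beta(r_n)\to0$.

The field $\mathcal Y$ is not identically zero. The distribution function of its supremum norm is positive and log-concave on $(0,\infty)$ (Borell 1974), so it is continuous and strictly increasing at $q_\alpha$. By (4.24), $\lambda^{d/2}q(r_n)\to q_\alpha$.

Since the sequence was arbitrary, this convergence is uniform over all candidates retained on $\mathscr A_n$. The first test in (2.4) now gives the stated enclosure. That enclosure and the weak convergence of $\hat r$ bound the upper limit of the coverage by $1-\alpha$, and (2.5) supplies the lower bound. $\square$

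### Proof of Theorem 3.3

(i) Let $e_1$ be the first coordinate vector. Take $\theta=\pi e_1$ if $r_\lambda(e_1)\ge0$, and $\theta=2\pi e_1$ otherwise. Put $\gamma=1-|\varphi(\theta)|^2\in[\frac12,1]$. With independent standard normal $N_1,N_2$, independent of $Z$, define
$$Z_\tau(x)=Z(x)+\{(1-v)\tau\}^{1/2}(N_1\cos\theta^Tx+N_2\sin\theta^Tx).$$
This field is stationary, and its correlation function $r^\tau$ satisfies
$$1-r^\tau_\lambda(t)=\frac{1-r_\lambda(t)+\tau(1-\cos\theta^Tt)}{1+\tau\gamma}.$$

Take $\tau=\min\{\Delta_*(r),1\}$ and $r'=r^\tau$. Then $|r'_\lambda-r_\lambda|\lesssim\tau$ on the unit ball. The expected periodogram for $r'$ is at most
$$f_\lambda+C\tau\{I_1(\cdot-\theta)+I_1(\cdot+\theta)+I_1\},$$
so $\Delta_*(r')\lesssim\Delta_*(r)$. Furthermore,
$$|r^{2\tau}_\lambda(e_1)-r^\tau_\lambda(e_1)|=\frac{\tau\,|1-\cos\theta^Te_1-\gamma\{1-r_\lambda(e_1)\}|}{(1+\tau\gamma)(1+2\tau\gamma)}\ge\frac\tau{12}.$$

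Let $\sigma^2=\operatorname{var}Z_\tau(0)$. Both $g(Z_\tau/\sigma)$ and $g(Z_{2\tau}/\sigma)$ belong to the model. The total variation distance between the resulting laws of the data is at most that between $(N_1,N_2)$ and $2^{1/2}(N_1,N_2)$, which is $\frac14$. Under the first law, an honest band therefore covers both targets with probability at least $\frac34-2\alpha$.

(ii) Let $X=Z+\{p/(1-p)\}^{1/2}N$, with $N$ independent of $Z$. Unconditionally, $X$ belongs to the model with correlation $p+(1-p)r$. Given $N$, it belongs to the model with correlation $r$, and $g$ is a translation. The band thus covers both functions with probability at least $1-2\alpha$. It must do so conditionally on some value of $N$, and that value defines the required $g$. $\square$

### Proof of Corollary 3.1

Let $F$ be the distribution function of $X(0)$, and let $\mathcal C_s$ be the Gaussian copula. The target is $\Psi\{F,r(t)\}$. By Hoeffding's covariance identity,
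$$\Psi(F,s)=\int_0^1\!\!\int_0^1\big[\mathcal C_s\{F(z),F(z')\}-F(z)F(z')\big]\,dz\,dz'.$$
This is nondecreasing in $s$, and $|\Psi(F_n,s)-\Psi(F,s)|\le4|F_n-F|_1$.

The Hermite expansion of an indicator gives
$$\operatorname{var}F_n(z)\le n^{-1}+v+\lambda^{-2d}\iint_{D\times D}r(x-x')^2\,dx\,dx'\lesssim n^{-1}+v+\Delta^2 .$$
Also $|r-r_\lambda|=v|1-r_\lambda|\lesssim v$ on the unit ball. Apply (3.2) at level $\alpha/2$, together with Markov's inequality. For suitable $C$, with probability at least $1-\alpha$,
$$\sup_{|t|\le1}|\hat r-r|\le H_0,\qquad4|F_n-F|_1\le H_0 .$$
These inequalities give the coverage. For Lipschitz $g$, we have $\partial\Psi(F,s)/\partial s=E\{g'(N_1)g'(N_2)\}\le\operatorname{Lip}(g)^2$, where $N_1,N_2$ are jointly standard normal with correlation $s$. This gives the bound on the width. $\square$
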